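# Testing Survey Credibility Amounts to Reconstructing the Model up to Two Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey is credible for a regression task if the model fitted to it is close to the model of the population. Basu et al. test this with a dimension-free number of population samples, and credit the saving to not reconstructing the model. Their analysis also uses that the survey and the population have the same noise variance. We ask whether reconstruction can be avoided without this promise, and answer for every bounded model class. If credibility can be tested with $n$ samples at a fixed resolution, then $\tilde O(n^2)$ samples yield two predictions at each point, one of which is accurate. Neither the number of predictions nor the exponent can be lowered. Conversely, two such predictions suffice for testing. We also show that a test which only has to accept perfect surveys can be turned into a confidence interval for the distance between the models, with arbitrarily small loss of resolution. These results cover classes that no finite sample can learn.

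## 1 Introduction

Large surveys are rarely exact samples of the populations they describe. An analyst may still trust one if it leads to nearly the right regression model. A small, carefully collected validation sample can be used to check this.

Basu, Chakraborty, Chanda, Das, Ghosh and Ray [BCC+25] formalize this check through the *Functional Distance of Distributions* (FDD). Their algorithm, SurVerify, compares the loss of the survey model on the survey with its loss on the validation sample. Its sample size is independent of the dimension, whereas reconstructing the population's model takes a sample that grows with it.

The comparison works because a single noise variance serves for both distributions [BCC+25, Appendix C.1]. This places some trust in the survey. Careless recording inflates the survey's noise, and the surplus can conceal an equal amount of model error. So two things could explain the saving: not reconstructing the model, or being told the noise level. To separate them, we ask:

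> *If the survey is not trusted about the noise, can its credibility be tested without being able to reconstruct the population's model?*

**Problem Formulation.** Let $\mathcal F$ be any nonempty class of functions from a countable set $\mathcal X$ to $[-1,1]$. Countability only serves to avoid measurability issues.

**Assumption 1 (Bounded Responses and Centred Noise).** The survey distribution $\mathcal D_S$ and the population $\mathcal D^*$ are distributions on $\mathcal X\times[-1,1]$. Their regression functions $\mathbb E[y\mid x]$ are given by models $f_S\in\mathcal F$ and $f^*\in\mathcal F$, respectively.

The distance of [BCC+25] is then
$$\mathrm{FDD}^2=\mathbb E_{x\sim\mathcal D^*}\big[(f_S(x)-f^*(x))^2\big].$$

We ask very little of a tester, which makes conclusions drawn from its existence stronger.

**Definition 1 (Tester).** An *$\epsilon$-tester* knows $\mathcal D_S$ and $f_S$ exactly and draws $n\ge1$ i.i.d. samples from $\mathcal D^*$. It accepts with probability at least $2/3$ if $\mathcal D^*=\mathcal D_S$. It rejects with probability at least $2/3$ if $\mathrm{FDD}^2>\epsilon$.

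**Definition 2 (Two-Candidate Reconstruction).** A *two-candidate reconstruction with error $\beta$* draws i.i.d. samples from $\mathcal D^*$ and outputs functions $a,b:\mathcal X\to[-1,1]$ with
$$\mathbb E\,\min\big\{(f^*(x)-a(x))^2,\ (f^*(x)-b(x))^2\big\}\le\beta .$$
The expectation is over the samples, the algorithm's randomness, and a fresh $x\sim\mathcal D^*$.

In both definitions, one sample size must work for all distributions satisfying Assumption 1.

**Related Works.** The fat-shattering dimension characterizes when $f^*$ can be learned [KS94, ABCH97], and optimal scales for uniform convergence were obtained recently [AMM+26, AHMW26]. For linear models, under assumptions on the covariates, the noise level can be estimated with fewer samples than learning needs [KV18]. Distribution-free lower bounds are known for testing membership in a class [BFH21], falsifying a class [MLB25], and verifying a learner [MS23].

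Refuting pure-noise labels implies learning [Vad17, KL18]. Here the null hypothesis belongs to the class, and testing no longer implies learning. An at most quadratic gap between tolerant and non-tolerant testing is known for label-invariant properties of distributions [CFG+22]. We assume no such symmetry.

In list learning [CP23, PS24], the list must approximate the *observed* label. Ours must approximate a conditional mean that is never observed, and this changes the answer. The class $\{\pm\frac12\}^{\mathbb N}\cup\{0\}$ has a trivial two-candidate learner from exact values, but by Corollary 9 it has none from noisy responses.

Our covering lemma is the halving argument of [AHHM21] for partial concept classes. A version for several labels appears in [HMP+26, Lemma 98]. Forming a class from pairs of hypotheses is an idea of Hu and Peale [HP23], whose work on correlation maximization is the closest to our upper bound. Our confidence set imposes a multiaccuracy condition [HKRR18]. Our lower bound refines a standard birthday argument, used for variances in [FMMW19].

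**Our Results.** Testing can avoid reconstruction, but only up to one binary choice at each point. Below, $\tilde O$ hides logarithmic factors.

1. **Testing implies reconstruction.** An $\epsilon$-tester with $n$ samples implies a two-candidate reconstruction with error $18\epsilon$ from $\tilde O((n^2+1/\epsilon)/\epsilon^2)$ samples. A polynomial bound persists when the tester is promised homoskedastic noise.

2. **Tolerance costs no resolution.** The same tester implies confidence intervals for $\mathrm{FDD}^2$ of any length greater than $\epsilon$.

3. **The bounds are sharp.** One candidate does not suffice, and $n^2$ cannot be replaced by a smaller power. We introduce a combinatorial parameter $k$ and reconstruct with $\tilde O(k/\epsilon^2)$ samples, which is optimal in the worst case up to $\log^2(1/\epsilon)$.

**Organization of the paper:** Section 2 states the covering lemma, and Section 3 introduces the parameter. Section 4 gives the algorithm and the main theorems. Section 5 shows their sharpness. The proofs are in the Appendix.

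## 2 Preliminaries: Shattering and Conflict-Free Covers

Logarithms are natural, and $t_+=\max\{t,0\}$. For fixed points $x_1,\dots,x_N$, write $f_i=f(x_i)$ and $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$.

**Fat-Shattering.** The dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $r_i$ such that every pattern of the conditions $f(x_i)\le r_i-\gamma$ and $f(x_i)\ge r_i+\gamma$ is realized in $\mathcal F$.

**Conflicts and Cubes.** Let $\Lambda$ be an alphabet with at most $K$ letters. Some of its subsets of size two or three are designated as *conflicts*. A *cube* of $H\subseteq\Lambda^N$ is a set $I\subseteq[N]$ together with conflicts $(E_i)_{i\in I}$ such that $\prod_{i\in I}E_i\subseteq H|_I$. Its size is $|I|$. The empty cube is counted exactly when $H\neq\emptyset$.

**Lemma 3 (Conflict-Free Covering).** *Suppose every cube of $H$ has size at most $k$, where $1\le k\le N$. Then $H$ is covered by at most $\exp\big(8k\log^2(eNK/k)\big)$ nonempty products $A_1\times\dots\times A_N$ in which no $A_i$ contains a conflict.*

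## 3 Straddling Dimension: Shattering around a Model of the Class

A class is hard to learn when it shatters many points. It is hard to test when it shatters them around one of its own members, since the shattering models can then imitate that member plus noise.

**Definition 4 (Straddling Dimension).** For $\epsilon>0$, let $\mathrm{sd}_\epsilon(\mathcal F)$ be the supremum of all $k$ for which there are points $x_1,\dots,x_k$, a model $g\in\mathcal F$, and numbers $a_i<g(x_i)<b_i$ such that:

- $(g(x_i)-a_i)(b_i-g(x_i))\ge\epsilon$ for every $i$;
- for every $\sigma\in\{0,1\}^k$, some $f_\sigma\in\mathcal F$ has $f_\sigma(x_i)\le a_i$ when $\sigma_i=0$, and $f_\sigma(x_i)\ge b_i$ when $\sigma_i=1$.

The points are necessarily distinct, since $x_i=x_j$ would give $b_j\le a_i<b_i\le a_j<b_j$. Also, $\mathrm{sd}_\epsilon(\mathcal F)=0$ for $\epsilon>1$.

Define the *depth* of $t$ in $[a,b]$ by
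$$\operatorname{dep}(t;a,b)=(t-a)_+(b-t)_+ .$$
For $t\in[a,b]$, this is the variance of the distribution on $\{a,b\}$ with mean $t$. Measuring margins by this variance is what makes our resolution exact.

A *bracket* is a product $\prod_i[a_i,b_i]\subseteq[-1,1]^N$. The next lemma gives a small family of brackets that can enclose any one model while keeping any other model shallow.

**Lemma 5 (Brackets for Pairs of Models).** *Let $\max\{1,\mathrm{sd}_\epsilon(\mathcal F)\}\le k\le N$ and $0<\gamma\le1/2$. For any $x_1,\dots,x_N$, there is a family $\mathcal B$ of brackets with*
$$\log|\mathcal B|\le 8k\log^2\frac{4eN}{k\gamma^2}$$
*such that, for all $f,g\in\mathcal F$, some bracket in $\mathcal B$ satisfies*
$$a_i\le f_i\le b_i\quad\text{and}\quad \operatorname{dep}(g_i;a_i,b_i)\le\epsilon+10\gamma\qquad\text{for all }i. \tag{1}$$

We say that such a bracket *fits* $(f,g)$. The class itself may have exponentially many well-separated restrictions to the $N$ points.

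## 4 SurBracket: From Testing Credibility to Reconstruction

We first give an algorithm whose sample size is governed by the straddling dimension. We then show that every tester bounds this dimension.

### 4.1 Algorithm Design with Chords

Responses give unbiased estimates of linear functionals of $f^*$, but the quantities we need are nonlinear. The algorithm therefore replaces convex functions by their chords over brackets.

For an interval $[a,b]$ with midpoint $c$ and half-length $\rho$, put
$$\theta_{a,b}(t)=(|t-c|-\rho)^2-2\,(\rho/2-|t-c|)_+^2 .$$
This is a smoothed squared distance from $t$ to $\{a,b\}$.

A *profile* is a tuple $\psi=(\psi_1,\dots,\psi_N)$ of convex functions. Let $\Psi$ consist of the following $|\mathcal B|+2$ profiles:

- $\psi_i(t)=(t-f_S(x_i))^2$;
- $\psi_i(t)=t^2$;
- $\psi_i(t)=t^2+\theta_{a_i,b_i}(t)$, one for each bracket in $\mathcal B$.

For a profile $\psi$ and a bracket $B$, let $w(\psi,B)_i$ be the slope of the chord of $\psi_i$ over the $i$-th interval of $B$. If the interval is a point, use the tangent.

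> **Algorithm 1: SurBracket**$(\mathcal F,f_S,\epsilon,\gamma,(x_i,y_i)_{i\le N})$
>
> 1. Construct the family $\mathcal B$ of Lemma 5 from $x_1,\dots,x_N$.
> 2. $\mathcal W\leftarrow\{w(\psi,B):\psi\in\Psi,\ B\in\mathcal B\}$.
> 3. $\hat{\mathcal F}\leftarrow\{g\in\mathcal F:\ |\operatorname{avg}_i w_i(y_i-g_i)|<\gamma\text{ for all }w\in\mathcal W\}$.
> 4. If $\hat{\mathcal F}=\emptyset$, return $0$ and $[-1,1]^N$.
> 5. $\hat Q\leftarrow\inf_{g\in\hat{\mathcal F}}\operatorname{avg}_i(g_i-f_S(x_i))^2-\gamma$.
> 6. $\hat B\leftarrow$ the first bracket of $\mathcal B$ that fits $(g,g)$ for some $g\in\hat{\mathcal F}$.
> 7. Return $\hat Q$ and $\hat B$.

Members of $\hat{\mathcal F}$ may be far from $f^*$. Nevertheless, they have nearly the same average as $f^*$ under every profile. As a result, $\hat Q$ locates $\mathrm{FDD}^2$, and the endpoints of $\hat B$ serve as the two candidates.

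### 4.2 Theoretical Analysis: Correctness and Sample Complexity

**Theorem 6 (Correctness of SurBracket).** *Let $\epsilon,\alpha\in(0,2]$ and $\delta\in(0,1)$. Suppose $k=\max\{1,\mathrm{sd}_\epsilon(\mathcal F)\}$ is finite.*

1. *From $O\big((k\log^2(4/\alpha)+\log(2/\delta))/\alpha^2\big)$ samples, SurBracket gives an interval of length $\epsilon+\alpha$ that contains $\mathrm{FDD}^2$ with probability at least $1-\delta$.*
2. *From $O\big(k\log^2(4/\epsilon)/\epsilon^2\big)$ samples, it gives a two-candidate reconstruction with error $17\epsilon$.*

**Discussions:** 1. *Tolerant Testing:* Part 1 distinguishes $\mathrm{FDD}^2\le t$ from $\mathrm{FDD}^2>t+\epsilon+\alpha$ for every $t$. In particular, the gap of $\epsilon$ against $5\epsilon$ in [BCC+25] is achieved whenever $\mathrm{sd}_{3\epsilon}(\mathcal F)$ is finite.

2. *Size of the Survey:* The proof allows $f_S$ to be any function into $[-1,1]$ fixed before validation. It may therefore be fitted to a survey of any size.

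### 4.3 Lower Bound on Sample Complexity: Every Tester Implies a Reconstruction

Call a tester *homoskedastic* if it only has to be correct when $\operatorname{Var}[y\mid x]$ is constant under each of $\mathcal D_S$ and $\mathcal D^*$. The two constants may differ.

**Theorem 7 (Testers Bound the Straddling Dimension).** *Let $0<\alpha\le\epsilon\le1$. If $\mathcal F$ has an $\epsilon$-tester with $n$ samples, then*
$$\mathrm{sd}_{\epsilon+\alpha}(\mathcal F)=O(m\log^2m),\qquad m=n^2+\epsilon/\alpha^2 .$$
*If $\mathcal F$ takes values in $[-\frac12,\frac12]$, a homoskedastic tester gives the same conclusion with $m\sqrt n$ in place of $m$.*

Combining the two theorems gives the main result.

**Theorem 8 (Testing Implies Reconstruction).** *Let $0<\alpha\le\epsilon\le1$, and suppose $\mathcal F$ has an $\epsilon$-tester with $n$ samples. Then:*

1. *$\mathcal F$ has a two-candidate reconstruction with error $18\epsilon$ from $\tilde O\big((n^2+1/\epsilon)/\epsilon^2\big)$ samples.*
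2. *An interval of length $\epsilon+\alpha$ containing $\mathrm{FDD}^2$ with probability at least $1-\delta$ can be computed from $\tilde O\big((n^2+\epsilon/\alpha^2+\log(1/\delta))/\alpha^2\big)$ samples.*

*For a class with values in $[-\frac12,\frac12]$, a homoskedastic tester gives both conclusions with an extra factor $\sqrt n$ in the sample sizes.*

**Corollary 9 (Characterization of Testable Classes).** *The following are equivalent.*

1. *$\mathcal F$ has an $\epsilon$-tester for every $\epsilon>0$.*
2. *$\mathrm{sd}_\epsilon(\mathcal F)<\infty$ for every $\epsilon>0$.*
3. *$\mathcal F$ has a two-candidate reconstruction with error $\beta$ for every $\beta>0$.*
4. *$\mathrm{FDD}^2$ has confidence intervals of level $2/3$ and of every positive length.*

*Moreover, for every class, three infima coincide: that of the $\epsilon$ admitting a tester, that of the achievable interval lengths, and that of the $\epsilon$ with $\mathrm{sd}_\epsilon(\mathcal F)<\infty$.*

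## 5 Analysis on Examples: Sharpness of the Bounds

We consider three questions.

**Q1. What happens for convex classes?** Here $\mathrm{sd}_\epsilon=\mathrm{fat}_{\sqrt\epsilon}$. In one direction, depth at least $\epsilon$ forces $b_i-a_i\ge2\sqrt\epsilon$. In the other, no hyperplane separates the vector of levels from a set meeting all open orthants around it. So the levels are the values of a convex combination of the shattering models.

For the Lasso class on $[-1,1]^d$, the functions $x\mapsto x_j/2$ shatter $\lfloor\log_2d\rfloor$ points around zero. Apply Theorem 7 to these functions together with $0$. It shows that no tester with $\epsilon<1/4$ is dimension-free, even a homoskedastic one. The common noise variance is therefore essential to SurVerify.

**Q2. Is the second candidate needed?** Yes. The class $\{\pm\frac12\}^{\mathbb N}$ has straddling dimension zero, but no finite sample learns it.

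For a richer example, take a class $\mathcal G$ and a step $h>0$. Let $\mathcal F$ contain all functions into $h\mathbb Z\cap[-1,1]$ that stay within $3h/4$ of some member of $\mathcal G$. These are scores rounded to a grid by an arbitrary rule. In Definition 4, $f_\sigma(x_i)$ must differ from $g(x_i)$ by at least $h$, so $\mathrm{sd}_\epsilon(\mathcal F)\le\mathrm{fat}_{h/4}(\mathcal G)$ for every $\epsilon$. Yet $\mathcal F$ is unlearnable as soon as one score admits two roundings at infinitely many points.

**Q3. Can the sample sizes be improved?** Neither the exponent of $n$ nor the rate $k/\epsilon^2$ can.

**Proposition 10 (Optimality).** *Let $k\ge1$ and $0<\epsilon\le1/64$.*

1. *The class $\{-\frac12,0,\frac12\}^{[k]}$ has an $\epsilon$-tester with $O(\sqrt k/\epsilon^2)$ samples. Every two-candidate reconstruction with error below $1/96$ needs more than $k/2$ samples.*
2. *There is a class with straddling dimension $k$ at every scale in $(0,1]$ for which both $\epsilon$-testing and two-candidate reconstruction with error $\epsilon$ need $\Omega(k/\epsilon^2)$ samples.*

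## 6 Discussions, Limitations, and Future Works

When the noise level is not trusted, a family of classes has dimension-free credibility tests at all resolutions exactly when it has dimension-free two-candidate reconstructions at all accuracies.

Scalar responses are essential. Consider all functions from $\mathbb N$ to $\{(\pm1,0),(0,\pm\frac12)\}$. The statistic $\langle f_S(x),f_S(x)-y\rangle$ has mean zero for a perfect survey and mean at least $\mathrm{FDD}^2/16$ in general, so the class is testable. Now take responses with conditionally independent $\pm1$ coordinates. On a large uniform support, a random function into $\{(\pm1,0)\}$ is indistinguishable from a random function into $\{(0,\pm\frac12)\}$. Their squared distances from $f_S\equiv(1,0)$ tend to $2$ and $5/4$, so the distance cannot be estimated.

Our results concern sample complexity for well-specified models. SurBracket may take exponential time, and we report no experiments. The exponent $2$ is optimal for the testers of Definition 1. We do not determine the optimal exponent for tolerant testers, or whether $5/2$ is optimal for homoskedastic ones.

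## References

- [ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- [AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- [AMM+26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.
- [BCC+25] D. Basu, S. Chakraborty, D. Chanda, B. D. Das, A. Ghosh, A. Ray. Dimension agnostic testing of survey data credibility through the lens of regression. arXiv:2508.20616.
- [BFH21] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- [CFG+22] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, S. Sen. Exploring the gap between tolerant and non-tolerant distribution testing. *RANDOM*, 2022.
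- [CP23] M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.
- [FMMW19] R. Frongillo, N. Mehta, T. Morgan, B. Waggoner. Multi-observation regression. *AISTATS*, 2019.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [HMP+26] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133.
- [HP23] L. Hu, C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*, 2023.
- [KL18] P. Kothari, R. Livni. Improper learning by refuting. *ITCS*, 2018.
- [KS94] M. Kearns, R. Schapire. Efficient distribution-free learning of probabilistic concepts. *JCSS*, 1994.
- [KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- [MLB25] M. Müller, Y. Luo, R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
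- [MS23] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- [PS24] C. Pabbaraju, S. Sarmasarkar. A characterization of list regression. arXiv:2409.19218.
- [Vad17] S. Vadhan. On learning vs. refutation. *COLT*, 2017.
- [VV17] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.

# Appendix

## A Conflict-Free Covering: Proof of Lemma 3

For $V\subseteq H$, let $\Phi(V)$ be the number of cubes of $V$. Let $V_{i,\lambda}$ be the set of words of $V$ with letter $\lambda$ in position $i$.

**Step 1: Letters that preserve most cubes.** Fix a nonempty $V$, a position $i$, and a conflict $E$. A cube of $V_{i,\lambda}$ does not use position $i$, and it is also a cube of $V$. If it is a cube of $V_{i,\lambda}$ for all $\lambda\in E$, adding $(i,E)$ gives a second cube of $V$.

Consider a cube shared by exactly $\nu\ge1$ of the sets $V_{i,\lambda}$ with $\lambda\in E$. It accounts for one cube of $V$ if $\nu<|E|$, and for two if $\nu=|E|$. No cube of $V$ is accounted for twice. Since $|E|\in\{2,3\}$, in both cases $\nu$ is at most $\frac23|E|$ times the number accounted for. Hence
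$$\sum_{\lambda\in E}\Phi(V_{i,\lambda})\le\tfrac23|E|\,\Phi(V).$$
It follows that $A_i(V)=\{\lambda:\Phi(V_{i,\lambda})>\frac23\Phi(V)\}$ contains no conflict.

**Step 2: Covering one word.** Given $\omega\in H$, start with $V=H$. While some $i$ has $\omega_i\notin A_i(V)$, record $(i,\omega_i)$ and replace $V$ by $V_{i,\omega_i}$. Each step multiplies $\Phi$ by at most $2/3$. Also $\Phi(V)\ge1$ throughout, because $\omega\in V$. At termination, $\omega\in\prod_iA_i(V)$, and the set of records determines $V$.

**Step 3: Counting.** Put $L=\log(eNK/k)$. There are at most $K^3$ conflicts, so $\Phi(H)\le(eNK^3/k)^k\le e^{3kL}$. The number of records is therefore at most $3kL/\log(3/2)\le T:=8kL$. With $M=NK$, the number of possible sets of records is at most
$$\sum_{j\le T}\binom Mj\le\Big(\frac Mk\Big)^T\Big(1+\frac kM\Big)^M\le e^{T(L-1)+k}\le e^{8kL^2}.\qquad\blacksquare$$

## B Brackets for Pairs of Models: Proof of Lemma 5

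Choose a grid $G\subset[-1,1]$ of at most $2/\gamma$ points and a rounding $t\mapsto\bar t\in G$ with $|t-\bar t|\le\gamma$. Set $\Lambda=G^2$ and
$$H=\big\{\big((\bar f_i,\bar g_i)\big)_{i\le N}:f,g\in\mathcal F\big\}.$$
A conflict is any set of letters $\{(p,\cdot),(r,\cdot),(\cdot,q)\}$ with $p<q<r$ and $(q-p)(r-q)>\epsilon+4\gamma$. The dots stand for arbitrary entries. The third letter may equal one of the first two.

**Step 1: Cubes are straddled sets.** Take a cube on $I$, with values $p_i<q_i<r_i$. Choosing the third letter in every position gives $g\in\mathcal F$ with $\bar g_i=q_i$ on $I$. Choosing between the first two letters gives models realizing every pattern of $f_i\le p_i+\gamma$ and $f_i\ge r_i-\gamma$.

Put $s=q_i-p_i$ and $t=r_i-q_i$. Since $s+t\le2$ and $st>4\gamma$, both exceed $2\gamma$. Thus $p_i+\gamma<g_i<r_i-\gamma$, and
$$(g_i-p_i-\gamma)(r_i-\gamma-g_i)\ge(s-2\gamma)(t-2\gamma)\ge st-4\gamma>\epsilon .$$
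So $|I|\le\mathrm{sd}_\epsilon(\mathcal F)\le k$, and Lemma 3 applies with $K=|G|^2\le4/\gamma^2$.

**Step 2: Products give brackets.** For each product $\prod_iA_i$ in the cover, let $p_i$ and $r_i$ be the smallest and largest first entries in $A_i$. Put into $\mathcal B$ the bracket with
$$[a_i,b_i]=[p_i-\gamma,\ r_i+\gamma]\cap[-1,1].$$
Suppose the word of $(f,g)$ lies in this product. Then $f_i\in[a_i,b_i]$. Since $A_i$ contains no conflict, $\operatorname{dep}(\bar g_i;p_i,r_i)\le\epsilon+4\gamma$. On $[-1,1]^3$, depth is $2$-Lipschitz in each argument. Moving the three arguments by at most $\gamma$ each gives (1). $\blacksquare$

## C Correctness of SurBracket: Proof of Theorem 6

Write $\epsilon'=\epsilon+10\gamma$. Steps 1 to 4 allow responses in $[-2,2]$, which Step 5 will need.

**Step 1: A chord inequality.** Let $\phi$ be convex with a $2\kappa$-Lipschitz derivative. Let $\ell$ be the line through its chord over $[a,b]$, with slope $w$. Convexity gives $\phi\le\ell$ on $[a,b]$ and $\ell\le\phi$ outside $(a,b)$.

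The function $\ell(t)-\phi(t)-\kappa(t-a)(b-t)$ is convex and vanishes at $a$ and $b$, so it is nonpositive between them. Hence, for $s\in[a,b]$ and every $t$,
$$\phi(s)-\phi(t)\le w(s-t)+\kappa\operatorname{dep}(t;a,b). \tag{2}$$

Next, with $z=|t-c|$, the function $\theta_{a,b}$ equals $(z-\rho)^2$ for $z\ge\rho/2$ and $\rho^2/2-z^2$ for $z\le\rho/2$. Values and derivatives agree at $z=\rho/2$, so its derivative is $2$-Lipschitz. Thus $t^2+\theta_{a,b}(t)$ is convex and satisfies (2) with $\kappa=2$. The other two profiles have $\kappa=1$.

For $z\le\rho/2$, we have $2\theta_{a,b}-(z-\rho)^2=z(2\rho-3z)\ge0$. Therefore, for all $t$,
$$\theta_{a,b}(t)\le\operatorname{dist}(t,\{a,b\})^2\le2\,\theta_{a,b}(t). \tag{3}$$
Finally, $\theta_{a,b}'(a)=0$, so every profile has slopes bounded in absolute value by $6$ on $[-1,1]$.

**Step 2: The true model survives.** The family $\mathcal W$ does not depend on the responses. It has at most $3|\mathcal B|^2$ members, all in $[-6,6]^N$. Let $\mathcal E$ be the event that
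$$f^*\in\hat{\mathcal F}\quad\text{and}\quad\big|\operatorname{avg}_i(f^*_i-f_S(x_i))^2-\mathrm{FDD}^2\big|\le\gamma .$$
Apply Hoeffding's inequality to the second condition, and conditionally on the covariates to each $w\in\mathcal W$. This gives
$$\Pr[\mathcal E^c]\le8|\mathcal B|^2e^{-N\gamma^2/288}.$$
By Lemma 5, this is at most $\delta$ once
$$N\ge\frac{288}{\gamma^2}\Big(16k\log^2\frac{4eN}{k\gamma^2}+\log\frac8\delta\Big).$$
That condition holds for $N\ge C\gamma^{-2}\big(k\log^2(1/\gamma)+\log(2/\delta)\big)$, with an absolute constant $C$.

**Step 3: The interval.** Let $f,g\in\hat{\mathcal F}$ and $\psi\in\Psi$. Take a bracket $B$ that fits $(f,g)$, and put $w=w(\psi,B)$. The definition of $\hat{\mathcal F}$ gives $|\operatorname{avg}_iw_i(f_i-g_i)|\le2\gamma$. Averaging (2) over $i$ yields
$$\operatorname{avg}_i\psi_i(f_i)-\operatorname{avg}_i\psi_i(g_i)\le\kappa\epsilon'+2\gamma. \tag{4}$$

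On $\mathcal E$, we have $\hat Q\le\mathrm{FDD}^2$ because $f^*\in\hat{\mathcal F}$. Now use (4) with the first profile and $f=f^*$, and take the infimum over $g$. This gives
$$\mathrm{FDD}^2\le\hat Q+\epsilon'+4\gamma=\hat Q+\epsilon+14\gamma .$$
Choosing $\gamma=\alpha/14$ proves Part 1.

**Step 4: Two candidates on the sample.** Work on $\mathcal E$. Let $\hat B=\prod_i[a_i,b_i]$ fit $(g,g)$ with $g\in\hat{\mathcal F}$, and write $\theta_i=\theta_{a_i,b_i}$. Since $g_i\in[a_i,b_i]$,
$$\theta_i(g_i)\le\operatorname{dist}(g_i,\{a_i,b_i\})^2\le\operatorname{dep}(g_i;a_i,b_i)\le\epsilon'.$$

Apply (4) to $(f^*,g)$ with the profile $t^2+\theta_i(t)$, and to $(g,f^*)$ with the profile $t^2$. When the two inequalities are added, the squares cancel:
$$\operatorname{avg}_i\theta_i(f^*_i)\le\operatorname{avg}_i\theta_i(g_i)+3\epsilon'+4\gamma\le4\epsilon'+4\gamma .$$
Outside $\mathcal E$, squared distances are at most $4$. Using (3), we obtain
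$$\mathbb E\,\operatorname{avg}_i\operatorname{dist}(f^*_i,\{a_i,b_i\})^2\le8\epsilon+88\gamma+4\delta. \tag{5}$$

**Step 5: Two candidates at a fresh point.** Run SurBracket with $f_S=0$ on the responses $\tilde y_i=2\xi_iy_i$, where the $\xi_i$ are independent fair bits. These lie in $[-2,2]$ and have conditional mean $f^*_i$, so (5) holds. For an independent uniform index $I\in[N]$,
$$\mathbb E\big[\operatorname{dist}(f^*_I,\{a_I,b_I\})^2\mid\xi_I=0\big]\le2(8\epsilon+88\gamma+4\delta). \tag{6}$$

The reconstruction draws $I$ and the other $N-1$ modified samples. For each $x$, it inserts $(x,0)$ in position $I$, runs SurBracket, and sets $(a(x),b(x))=(a_I,b_I)$. Its error is exactly the left side of (6). Choosing $\gamma=\delta=\epsilon/184$ proves Part 2. $\blacksquare$

## D Testers Bound the Straddling Dimension: Proof of Theorem 7

Put $r=\lceil400m\rceil$. Let $q=1$ in the general case and $q=\lceil40\sqrt n\rceil$ in the homoskedastic case. Put $s=rq$.

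Suppose $k\ge Cs\log^2s$ points are straddled at scale $\epsilon+\alpha$ around $g\in\mathcal F$, where $C$ is a large absolute constant. We show that no tester with $n$ samples exists.

**Step 1: Fixing the values.** Partition $[-1,1]$ into $2s$ cells of length $1/s$. Give each pattern $\sigma$ the word whose $i$-th letter is $(\sigma_i,\text{the cell of }f_\sigma(x_i))$. The conflicts are the pairs of letters with different first entries.

A conflict-free product contains at most one of these $2^k$ words. If there were no cube of size $s$, there would be no larger one, and Lemma 3 would give $k\log2\le8s\log^2(4ek)$. This is false for large $C$.

Rename the points of such a cube $x_1,\dots,x_s$, and let $h_\tau\in\mathcal F$ realize its pattern $\tau\in\{0,1\}^s$. Put $u_i=h_{\mathbf 0}(x_i)\le a_i$ and $v_i=h_{\mathbf 1}(x_i)\ge b_i$. Let $z_i=u_i$ if $\tau_i=0$, and $z_i=v_i$ otherwise. Then
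$$|h_\tau(x_i)-z_i|\le1/s. \tag{7}$$

**Step 2: A random model far from $g$.** Choose the $\tau_i$ independently so that $\mathbb Ez_i=g_i$. Then
$$V_i:=\operatorname{Var}z_i=(g_i-u_i)(v_i-g_i)\in[\epsilon+\alpha,1].$$
By the pigeonhole principle, some set $J$ of $r$ indices has all its $V_i$ in an interval of length $1/q$. In both the survey and the population, let $x$ be uniform on $\{x_i:i\in J\}$. Take $f_S=g$ and $f^*=h_\tau$.

The variable $R=\frac1r\sum_{i\in J}(z_i-g_i)^2$ has mean $\bar V\ge\epsilon+\alpha$ and variance at most $4\bar V/r$. Chebyshev's inequality gives
$$\Pr[R\le\epsilon+\alpha/2]\le\frac{4\bar V}{r(\bar V-\epsilon-\alpha/2)^2}\le\frac{16(\epsilon+\alpha)}{r\alpha^2}\le0.08 .$$
By (7), $\mathrm{FDD}^2\ge R-4/s$, and $4/s<\alpha/2$ because $m\ge1/\alpha$. So, averaged over $\tau$, the tester rejects with probability at least $\frac23\cdot0.92>0.6$.

**Step 3: Indistinguishability.** Use $\pm1$ responses with the prescribed means. Some covariate repeats in the sample with probability at most $n^2/(2r)\le1/800$.

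Condition on distinct covariates. By (7), replacing the means $h_\tau(x_i)$ with $z_i$ changes the law of the responses by at most $n/(2s)\le1/800$ in total variation. After averaging over $\tau$, the modified responses are independent signs with means $g_i$. This is their law under $\mathcal D_S$.

The tester therefore rejects with probability at most $1/3+1/400$, contradicting Step 2.

**Step 4: Homoskedastic noise.** Now all models take values in $[-\frac12,\frac12]$. Let $\pi(\mu,M)$ put mass $(M\pm\mu)/2$ on $\pm1$ and mass $1-M$ on $0$. It has mean $\mu$ and second moment $M$, and it is affine in $(\mu,M)$. If $|\mu|\le\frac12$ and $\mu^2+\frac12\le M\le\frac34$, all three masses are at least $1/8$.

Put $V=\min_{i\in J}V_i$. At $x_i$, give the survey and the population the respective response laws
$$\pi\big(g_i,\ g_i^2+V+\tfrac12\big)\qquad\text{and}\qquad\pi\big(h_\tau(x_i),\ h_\tau(x_i)^2+\tfrac12\big).$$
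Both satisfy the preceding condition, since $g_i^2+V\le\mathbb Ez_i^2\le\frac14$. Their variances are the constants $V+\frac12$ and $\frac12$.

Again condition on distinct covariates. Replacing $h_\tau(x_i)$ with $z_i$ costs at most $2n/s\le1/200$ in total variation. Averaging over $\tau$ then gives independent responses with laws $\pi(g_i,\,g_i^2+V_i+\frac12)$.

Each of these has $\chi^2$-divergence at most $12/q^2$ from the survey's law. By additivity of KL divergence and Pinsker's inequality, the two products are within $\sqrt{6n}/q<0.062$ in total variation. The tester thus rejects with probability less than $1/3+0.07$, again contradicting Step 2. $\blacksquare$

## E From Testing to Reconstruction and Back: Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** For Part 1, Theorem 7 with $\alpha=\epsilon/17$ gives $\mathrm{sd}_{18\epsilon/17}(\mathcal F)=\tilde O(n^2+1/\epsilon)$. Apply Part 2 of Theorem 6 at that scale.

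For Part 2, bound $\mathrm{sd}_{\epsilon+\alpha/2}(\mathcal F)$ by Theorem 7. Then apply Part 1 of Theorem 6 at that scale, with slack $\alpha/2$. The homoskedastic case is the same, with $m\sqrt n$ in place of $m$. $\blacksquare$

**Proof of Corollary 9.** Theorem 7 gives $1\Rightarrow2$, and Theorem 6 gives $2\Rightarrow3$. For $4\Rightarrow1$, take an interval of length $\epsilon$ and accept exactly when it contains zero.

For $3\Rightarrow4$, let $a,b$ come from a reconstruction with error $\beta$. On a fresh sample, the bounded statistic
$$\big(a(x)+b(x)-2f_S(x)\big)\,y-a(x)b(x)+f_S(x)^2$$
has mean $\mathrm{FDD}^2-\mathbb E_x[(f^*-a)(f^*-b)]$. We have $|(f^*-a)(f^*-b)|\le2\operatorname{dist}(f^*,\{a,b\})$. By Markov's inequality and Cauchy–Schwarz, the bias is at most $2\sqrt{10\beta}$ in absolute value with probability at least $0.9$. Averaging over $O(1/\beta)$ fresh samples therefore estimates $\mathrm{FDD}^2$ within $7\sqrt\beta$ with probability at least $2/3$.

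For the last assertion, let $\epsilon^*=\inf\{\epsilon:\mathrm{sd}_\epsilon(\mathcal F)<\infty\}$, which is at most $1$. Theorem 6 gives intervals of every length above $\epsilon^*$. An interval of length $\epsilon$ gives an $\epsilon$-tester. Theorem 7 rules out $\epsilon$-testers for $\epsilon<\epsilon^*$. $\blacksquare$

## F Optimality: Proof of Proposition 10

**Part 1.** Replace each response $y$ with a random sign of mean $y$. Let $\Delta$ be the total variation distance between the resulting survey and population laws on $[k]\times\{\pm1\}$. Let $P_S$ and $P^*$ be their covariate marginals. Since $|f_S|,|f^*|\le\frac12$,
$$\mathrm{FDD}^2\le\sum_xP^*|f^*-f_S|\le\sum_x|P^*f^*-P_Sf_S|+\tfrac12\sum_x|P^*-P_S|\le3\Delta .$$
Equality to a known distribution on $2k$ elements can be distinguished from total variation distance at least $\epsilon/3$ with $O(\sqrt k/\epsilon^2)$ samples [VV17]. This gives the tester.

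For reconstruction, take uniform covariates and a uniformly random $f^*$. With at most $k/2$ samples, the fresh point is unseen with probability at least $1/2$. Any two candidates leave one of the three possible values at distance at least $1/4$. The error is therefore at least $\frac12\cdot\frac13\cdot\frac1{16}=\frac1{96}$.

**Part 2.** Let $\mathcal X=\mathbb F_2^k\times\mathbb N$ and $\chi_v(z,j)=(-1)^{v\cdot z}$. Define
$$\mathcal F=\{\chi_v\mathbf 1_A:\ v\in\mathbb F_2^k,\ A\subseteq\mathcal X\}.$$
At a straddled point, $g$ must be $0$ and each $f_\sigma$ must be $\pm1$. Distinct patterns then need distinct $v$, so at most $k$ points are straddled. The $k$ unit vectors are straddled around $0$ at scale $1$. So the dimension is $k$ at every scale in $(0,1]$.

Fix $p\le1/2$ and $n\le k/(25p^2)$. Take $x$ uniform on $\mathbb F_2^k\times[M]$, with $\pm1$ responses. Choose $v$ uniformly, and put each point in $A$ independently with probability $p$.

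As $M\to\infty$, the $n$ sample points and one fresh point are distinct with probability tending to $1$. Up to a vanishing error, we may thus treat their memberships in $A$ as independent. Given $v$, the sample then has density
$$L_v=\prod_{i=1}^n\big(1+p\,y_i\chi_v(x_i)\big)$$
relative to fair responses. Write $\mathbb E_0$ for expectation under fair responses. Then $\mathbb E_0L_vL_{v'}$ equals $(1+p^2)^n\le e^{k/25}$ if $v=v'$, and $1$ otherwise.

*Testing.* Take $p=2\epsilon$, and let the survey have the same covariates, $f_S=0$ and fair responses. Then $\mathrm{FDD}^2\to2\epsilon$ in probability. The $\chi^2$-divergence of the mixture from the survey's sample is at most $2^{-k}(e^{k/25}-1)\le1/16$. The total variation distance is thus at most $1/8$, and no $\epsilon$-tester with $n$ samples exists.

*Reconstruction.* Take $p=32\epsilon$. Call a value *missed* at $x$ if it is at distance at least $1/2$ from both candidates. At least one of $-1,0,1$ is missed. Put $h(x)=-1$ if $1$ is missed, and $h(x)=1$ otherwise.

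If $h(x)\ne\chi_v(x)$, then $0$ or $\chi_v(x)$ is missed, so the conditional expected error at $x$ is at least $p/4$. Bessel's inequality gives $\sum_v(\mathbb E_x h\chi_v)^2\le1$. By Cauchy–Schwarz,
$$\mathbb E[h\chi_v]=\mathbb E_0\mathbb E_v\big[L_v\,\mathbb E_x h\chi_v\big]\le\big(e^{k/25}\,2^{-k}\big)^{1/2}<0.73 .$$
Hence $h(x)\ne\chi_v(x)$ with probability greater than $0.135$. For large $M$, the error exceeds $p/32=\epsilon$.

Both tasks therefore need $\Omega(k/\epsilon^2)$ samples. $\blacksquare$
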